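# Uncomputable Sharp Bounds and Computable Finite-Sample Bounds in a Distribution-Free Entry Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that sharp counterfactual bounds can be impossible to compute in the two-firm entry game of complete information. Firms play a pure-strategy equilibrium, selection is unrestricted, and the shocks are independent of the covariates with an unrestricted distribution. I construct one covariate design, with a discrete market type and a continuous market size, in which the following holds for choice probabilities that are affine in market size with rational coefficients. No algorithm decides whether the model is refuted. No algorithm decides whether the counterfactual probability of an unserved market is point identified, or approximates its sharp upper bound to within 0.02. For one table of choice probabilities, that bound is an uncomputable number. These results follow from a universality theorem: up to rescaling, every convex subset of a cube whose defining inequalities can be listed by a program is the graph of an identified set in some design. By contrast, given a sample size and a tolerance, one can compute valid bounds inside which no test has power above its level plus the tolerance. This holds for a class of semialgebraic discrete-outcome models with Lipschitz choice probabilities.

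## Introduction

Sharp bounds are the usual goal of counterfactual analysis in incomplete models. When valid bounds are wide, sharpness tells the researcher that only stronger assumptions can narrow them. Much of the theory was developed around the entry game of Bresnahan and Reiss (1991), Tamer (2003) and Ciliberto and Tamer (2009). General sharp characterizations are now available (Beresteanu, Molchanov and Molinari 2011; Galichon and Henry 2011; Chesher and Rosen 2017). With a continuous covariate and an unknown shock distribution, however, a sharp characterization is an infinite system of constraints on an infinite-dimensional unknown.

Li (2026) studies models defined by a support restriction and finitely many moment restrictions. He shows that, for irreducible models, the support-function approach delivers a set that finite samples cannot distinguish from the identified set. He closes by suggesting that finite-sample indistinguishability may be a more widely attainable goal than sharpness. This raises a basic question. Is there a standard model in which the sharp set is provably out of reach while a finite-sample target is attainable?

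This paper makes two contributions. The first shows that sharpness is out of reach in Li's leading example, the two-firm entry game, once the shocks are assumed independent of the covariates and their distribution is left free. I use a discrete market type and a continuous market size. Within each type, profits and choice probabilities are affine in size, so the population distribution is a finite table of numbers. Theorem 1 shows that the dependence of the identified set on this table can reproduce any convex set whose defining inequalities a program can list. Theorem 2 deduces that, in one fixed and very large design, refutation and point identification are undecidable and the sharp upper bound cannot be approximated. No limit is placed on computing time.

The second contribution shows that a quantitative version of Li's benchmark escapes this impossibility. Fix a sample size $n$ and a tolerance $\eta$. Under semialgebraic and Lipschitz conditions, Theorem 3 computes an outer set in which no point can be rejected with power above the level plus $\eta$. In the entry game with known competitive effects, this takes a linear program of size polynomial in $n/\eta$. Theorem 4 shows that these outer sets converge to the sharp set, but that the sample size needed to reject a value far outside the sharp set has no computable bound.

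The closest computational results assume that the observables have finite support. In that case, Gu, Russell and Stringham (2025) reduce counterfactual bounds in discrete-outcome models to finite programs; see also Torgovitsky (2019). Botosaru, Loh and Muris (2026) obtain certified bounds from finite programs while allowing infinitely many latent restrictions. Theorem 2 shows that one continuous covariate can rule out any general algorithm with guaranteed accuracy for the endpoints. Among negative results, Boushehrian et al. (2026) show that sharp bounds in discrete instrumental variable models cannot be written with polynomially many linear expressions. Those bounds remain computable. I know of no earlier undecidability result for an entry game.

The proof borrows from computability theory. It uses the solution of Hilbert's tenth problem (Matiyasevich 1970; Davis 1973), the encoding of polynomials by weighted automata (Salomaa and Soittola 1978), and the use of such automata to define functions on an interval (Culik and Karhumäki 1994). Related impossibility results concern graph densities (Hatami and Norine 2011) and translation-invariant marginals (Wang and Navascués 2018). The new step is to make the choice probabilities of two firms impose the required equations on one bivariate distribution. Multiplicity of equilibria is what allows this.

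*Notation.* Inequalities between vectors hold in every coordinate, and $\mathbb N=\{0,1,\dots\}$. I write $\beta_*\mu$ for the image of a measure $\mu$ under a map $\beta$, and $\mathrm{Leb}$ for Lebesgue measure on $(0,1]$. Total variation distance is $\mathrm{TV}(F,G)=\sup_A|F(A)-G(A)|$.

*Overview.* Section 1 gives the model and Section 2 the counterfactual. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 1. Theoretical Framework

### 1.1. Structural model

The researcher observes $Z=(D,S,Y)$. The type $D$ is uniform on $\{1,\dots,\bar D\}$, the covariate $S$ is uniform on $[0,1]^\ell$ and independent of $D$, and $Y$ takes finitely many values. Let $\mathcal F$ be the set of all such distributions. Each $F\in\mathcal F$ is described by its choice probabilities $p(y\mid d,s)$.

The model has a finite-dimensional parameter $\theta\in\Theta$ and a finite-dimensional latent vector $U$. It states that
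$$
Y\in\Gamma(D,S,U;\theta)\ \text{ almost surely},\qquad U\text{ is independent of }(D,S). \tag{1}
$$
The distribution $H$ of $U$ is unrestricted. The selection from $\Gamma$ may be random and may depend on $(D,S,U)$.

Independence is equivalent to the moment restrictions
$$
\mathbb E\big[\big(\mathbb 1\{(D,S)\in A\}-\mathbb P[(D,S)\in A]\big)\mathbb 1\{U\in A'\}\big]=0
$$
for all rational boxes $A$ and $A'$. Thus (1) is a support-and-moments model as in Li (2026), except that it has countably many moments.

### 1.2. Example

**Example 1** (Entry game). Firm $j\in\{0,1\}$ chooses $Y_j\in\{0,1\}$ and earns
$$
Y_j\,(X_j-\Delta_jY_{1-j}-U_j).
$$
Here $U_j$ is a fixed cost and $\theta=\Delta=(\Delta_0,\Delta_1)\ge0$. The coefficient on $X_j$ is normalized to one. The set $\Gamma$ consists of the pure-strategy Nash equilibria and is never empty.

Market size $S$ is scalar, and $X=x_D(S)$. A *design* is a finite list of maps
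$$
x_d(s)=a_d+b_ds,\qquad a_d,b_d\in\mathbb Q^2,\quad b_d>0 .
$$
Larger markets are therefore more profitable for both firms.

Apart from ties, duopoly occurs exactly when $U<X-\Delta$, and no firm enters exactly when $U>X$. Otherwise one firm enters. When $X-\Delta<U<X$, either firm can be the entrant. ∎

## 2. Counterfactual Analysis

Following Li (2026), I add the counterfactual outcome to the latent variables. It takes finitely many values and satisfies
$$
\tilde Y\in\tilde\Gamma(U;\theta)\ \text{ almost surely},\qquad \tau=\mathbb P[\tilde Y=\tilde y] \tag{2}
$$
for a given $\tilde y$.

**Definition 1** (Identified set). The set $\Xi(F)$ consists of all $\tau$ for which some $\theta\in\Theta$ and some joint distribution of $(Z,U,\tilde Y)$ satisfy (1), (2) and $Z\sim F$. The model is *refuted* if $\Xi(F)$ is empty.

**Example 1** (continued). The counterfactual sets the profit shifters to a given $\tilde x\in\mathbb Q^2$, and $\tilde\Gamma$ is the resulting set of equilibria. The parameter $\tau=\mathbb P[\tilde Y=(0,0)]$ is the probability that the market goes unserved. I call $\Delta$ *known* if $\Theta$ is a single rational point, and *unknown* if $\Theta=\mathbb R_+^2$. ∎

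## 3. Identification Analysis

### 3.1. Universality of the identified set

An *affine table* is a distribution $F\in\mathcal F$ whose choice probabilities are affine in $s$ within each type. It is *rational* if the intercepts and slopes are rational. An *affine family* is a collection of affine tables $F_r$, $r\in[0,1]^q$, whose intercepts and slopes are affine functions of $r$ with rational coefficients.

**Definition 2** (Effective convex set). A set $C\subseteq[0,1]^{q+1}$ is an *effective convex set* if it consists of the points that satisfy every inequality in a finite or infinite list printed by a program. Each item in the list is a weak affine inequality with rational coefficients.

**Theorem 1.** *Let $C\subseteq[0,1]^q\times[0,1]$ be an effective convex set. In Example 1, there exist a design, a counterfactual $\tilde x$, an affine family $(F_r)$, a rational vector $\Delta^*$, and rational numbers $\tau_0$ and $c\ge1/20$ such that*
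$$
\Xi(F_r)=\{\tau_0+ct:\ (r,t)\in C\}\qquad\text{for every }r\in[0,1]^q .
$$
*This holds both when $\Delta$ is unknown and when it is known to equal $\Delta^*$. Every point of $\Xi(F_r)$ is attained by a shock distribution with a bounded density.*

Theorem 4 gives the converse for known $\Delta$. Up to a rescaling of $\tau$, the effective convex sets are therefore exactly the possible graphs of identified sets over affine families.

The idea of the proof is as follows. The probability of duopoly reveals the mass of a lower-left quadrant of the shock space. The probability of no entry reveals the mass of an upper-right quadrant. As market size varies, the corners of these quadrants move along line segments. The identity of a monopolist could reveal more, but equilibrium selection hides that information.

The two kinds of quadrant can be used to add unknown measures and to rescale their arguments. These operations suffice to force a density that evaluates a polynomial at every point of $\mathbb N^k$. Nonnegativity of that density then imposes the infinite list of inequalities.

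### 3.2. Undecidability of sharp bounds

A real number is *computable* if a program can approximate it to any requested accuracy. Number the Turing machines $e=1,2,\dots$.

**Theorem 2.** *In Example 1, there exist one design, one counterfactual, rational numbers $\tau_0$ and $c\ge1/20$, and a computable sequence of rational affine tables $F^1,F^2,\dots$ with the following properties. They hold both when $\Delta$ is unknown and when it is known to equal a suitable $\Delta^*$.*

1. *$\Xi(F^1)$ is a closed interval whose upper endpoint is not computable.*
2. *$\Xi(F^{2e})=\{\tau_0\}$ if machine $e$ halts, and $\Xi(F^{2e})=[\tau_0,\tau_0+c]$ otherwise.*
3. *$\Xi(F^{2e+1})$ is empty if and only if machine $e$ halts.*

*Hence no algorithm that takes a rational affine table as input decides whether this model is refuted. Even among tables that satisfy the model, no algorithm decides point identification of $\tau$ or approximates its sharp upper bound to within $0.02$.*

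Proving sharpness case by case does not avoid the problem. The machines that do not halt cannot be listed by a program. So any sound system of mechanically checkable proofs fails to prove some true statement of the form $\Xi(F^{2e})=[\tau_0,\tau_0+c]$.

### 3.3. Bounds that are sharp at a given sample size

I now return to the general model.

**Assumption 1.** (i) The set $\Theta$ and the graphs of $\Gamma$ and $\tilde\Gamma$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients. Both correspondences have nonempty values.

(ii) For each $d$, the set $\Gamma(d,s,u;\theta)$ is determined by the signs of at most $J$ polynomials in $(s,u,\theta)$, each affine in $s$. Every set $\{s:y\in\Gamma(d,s,u;\theta)\}$ is closed.

(iii) $\mathrm{TV}\big(p(\cdot\mid d,s),p(\cdot\mid d,s')\big)\le\Lambda\|s-s'\|_\infty$ for all $d,s,s'$.

This allows any number of players or alternatives, unknown index coefficients, and random coefficients. Example 1 with an affine table satisfies it with $J=4$ and $\ell=1$.

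Divide $[0,1]^\ell$ into $N^\ell$ equal cubes, and call $(d,s)$ a *grid point* if $s$ is the center of a cube. Let $\Xi_N(F)$ be the set of values $\tau$ allowed by (2) for some $(\theta,H)$ that can generate $p(\cdot\mid d,s)$ at every grid point. This is the finite-support problem studied by Gu, Russell and Stringham (2025).

A test of the value $\tau$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every $G\in\mathcal F$ with $\tau\in\Xi(G)$.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *$\Xi(F)\subseteq\Xi_N(F)$ for every $N$.*
2. *Each $\tau\in\Xi_N(F)$ belongs to $\Xi(G)$ for some $G\in\mathcal F$ with $\mathrm{TV}(F,G)\le(J\ell+\Lambda)/N$. Hence, if $N\ge n(J\ell+\Lambda)/\eta$, every level-$\alpha$ test of $\tau$ based on $n$ i.i.d. observations has power at most $\alpha+\eta$ at $F$.*
3. *Given rational choice probabilities at the grid points, an algorithm computes $\Xi_N(F)$ exactly. In Example 1 with known $\Delta$, it is an interval, possibly empty, obtained from linear programs with $O((\bar DN)^3)$ unknowns and constraints.*

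The next result shows why the sample size has to be fixed in advance.

**Theorem 4.** *Consider Example 1 with known $\Delta$.*

1. *For every affine table, $\Xi(F)=\bigcap_N\Xi_N(F)$. If $\Xi(F)$ is nonempty, the endpoints of $\Xi_N(F)$ converge to its endpoints. Every $\tau\notin\Xi(F)$ admits tests of any level $\alpha>0$ whose power at $F$ tends to one.*
2. *For every affine family, $\{(r,\tau):\tau\in\Xi(F_r)\}$ is an effective convex set.*
3. *In the setting of Theorem 2, suppose machine $e$ halts. Let $n_e$ be the least sample size at which some level-$0.05$ test of $\tau_0+c$ has power at least $1/2$ at $F^{2e}$. Then $n_e$ is finite, but no computable function $f:\mathbb N\to\mathbb N$ satisfies $n_e\le f(e)$ for all halting $e$.*

By part 1, the values that resist rejection at *every* sample size form the sharp set itself, so that target is also uncomputable. In part 3, the counterfactual is point identified and the tested value is wrong by at least five percentage points. The data needed to detect this error still exceed every computable bound.

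## 4. Discussion

In the entry game with distribution-free shocks, sharp bounds and finite-sample bounds differ in whether they can be computed at all. No general rule can tell a researcher how fine a covariate grid must be to come within 0.02 of the sharp bound. An explicit rule does tell her how fine it must be for refinement to be statistically immaterial at her sample size. This gives a formal reason to pursue the change of benchmark proposed by Li (2026).

The negative results are worst-case statements. The design has a very large number of types, the competitive effects are large, and some regions of the shock space have probability zero. Within a type, the two profit shifters move together. I make no claim about parametric shocks, or about designs in which $(X_0,X_1)$ has a density on the plane. Finding the restrictions on the design that restore computability is a natural next question.

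# Appendix

## A. Preliminaries

I use the undecidability of the halting problem and two classical theorems.

**Lemma A.1** (Davis–Putnam–Robinson–Matiyasevich; see Davis 1973). *If a program lists a set $E\subseteq\mathbb N^h$, there is a polynomial $P$ with integer coefficients such that $a\in E$ if and only if $P(a,w)=0$ for some vector $w$ of nonnegative integers.*

**Lemma A.2** (Tarski 1951). *An algorithm converts any first-order formula over the reals, built from polynomial inequalities with rational coefficients, into an equivalent formula without quantifiers.*

## B. Proof for Theorem 1

A *circuit* has finitely many variables and gates. Each variable $\mu$ is an unknown nonnegative measure on $(0,1]$ and has a positive integer *capacity* $m(\mu)$. There are two kinds of gate:

- A *sum gate* requires $\mu=\mu'+\mu''$.
- A *transport gate* requires $\mu=\beta_*\mu'$, where $\beta$ is a strictly increasing rational affine map of $[0,1]$ into itself.

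A *solution* satisfies all gates and has $\mu(0,1]\le m(\mu)$ for each variable. Writing $m'=m(\mu')$ and $m''=m(\mu'')$, define the *size* of the circuit as
$$
\sum_{\text{variables}}m(\mu)+\sum_{\text{sum gates}}(5m'+8m'')+\sum_{\text{transport gates}}4m'.
$$

The proof rests on two lemmas, which are proved after it.

**Lemma B.1.** *For every effective convex set $C'\subseteq[0,1]^{q+1}$, there is a circuit containing variables $\nu_0,\dots,\nu_{q+1}$ of capacity one such that:*

*(a) In every solution, $\nu_i=\xi_i\,\mathrm{Leb}$ for some numbers $\xi_i\in[0,1]$, and each variable has a density bounded by its capacity.*

*(b) A solution with $\xi_0=1$ and given $(\xi_1,\dots,\xi_{q+1})$ exists if and only if $(\xi_1,\dots,\xi_{q+1})\in C'$.*

**Lemma B.2.** *Take a circuit with variables $\nu_i$ as above that satisfies (a). Let $\mu^*$ be the left side of one of its sum gates. Let the integer $B$ be at least every capacity and at least $m'+m''$ for every sum gate. Let $T$ be the size plus $2B$. Then there exist a design, $\tilde x$, a rational $\Delta^*$, a rational $\tau_1$ and an affine family $(F_r)$ such that*
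$$
\Xi(F_r)=\big\{\tau_1-\mu^*(0,1]/T:\ \text{solutions with }(\xi_0,\dots,\xi_q)=(1,r)\big\}.
$$
*This holds whether $\Delta$ is unknown or known to equal $\Delta^*$, and each value is attained by an $H$ with a bounded density.*

**Proof of Theorem 1.** Apply Lemma B.1 to $C'=\{(r,1-t):(r,t)\in C\}$, and let $T_0$ be the size of the circuit. Choose $K\ge1$ with $W=2^K\ge T_0$.

Put $\mu_0=\nu_{q+1}$. For $h=1,\dots,K$, add a variable $\mu_h$ of capacity $2^h$ and the gate $\mu_h=\mu_{h-1}+\mu_{h-1}$. Properties (a) and (b) are preserved, and $\mu_K=W\xi_{q+1}\mathrm{Leb}$ in every solution. Step $h$ adds $15\cdot2^{h-1}$ to the size.

Apply Lemma B.2 with $\mu^*=\mu_K$ and $B=W$. Then $T\le T_0+15W+2W\le18W$. With $c=W/T$ and $\tau_0=\tau_1-c$,
$$
\Xi(F_r)=\{\tau_1-c(1-t):(r,t)\in C\}=\{\tau_0+ct:(r,t)\in C\}.\qquad∎
$$

### B.1. Proof for Lemma B.1

**Step 1: Polynomial inequalities.** Let $\xi=(\xi_0,\dots,\xi_{q+1})$ with $\xi_0=1$. After clearing denominators, each inequality defining $C'$ has the form $(a^+-a^-)^\top\xi\ge0$ with $a^+,a^-\in\mathbb N^{q+2}$. Apply Lemma A.1 to the list of pairs $(a^+,a^-)$, and consider
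$$
(a^+-a^-)^\top\xi+\xi_0\,P(a^+,a^-,w)^2\sum_i a_i^-\ \ge0
$$
for all nonnegative integer vectors $\mathbf n=(a^+,a^-,w)$.

When $P=0$, this is an inequality from the list, and every inequality in the list arises in this way. When $P\ne0$, it holds for every $\xi\in[0,1]^{q+2}$ with $\xi_0=1$. Hence there are integer polynomials $P_0,\dots,P_{q+1}$ such that, for these $\xi$, membership in $C'$ is equivalent to
$$
\sum_i\xi_iP_i(\mathbf n)\ge0\qquad\text{for all }\mathbf n\in\mathbb N^k. \tag{3}
$$

For $a\in\mathbb N^k$, write $|a|=\sum_ja_j$ and $\binom{\mathbf n}{a}=\prod_j\binom{n_j}{a_j}$. Expand $P_i(\mathbf n)=\sum_a\gamma_{i,a}\binom{\mathbf n}{a}$, where $a$ ranges over all vectors with $|a|$ at most the largest degree. The coefficients $\gamma_{i,a}$ are integers.

**Step 2: Equations between measures.** Let $b=k+1$ and $\beta_j(y)=(j+y)/b$ for $j=0,\dots,k$. Take variables $\nu_i$ and $\nu_{i,a}$ of capacity one, and a variable $\zeta$ of capacity $1+\sum|\gamma_{i,a}|$. Impose
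$$
b\,\nu_i=\sum_{j=0}^k\beta_{j*}\nu_i, \tag{4}
$$
$$
2b\,\nu_{i,a}=2\cdot\mathbb 1\{a=0\}\,\beta_{0*}\nu_i+\sum_{j=1}^k\beta_{j*}\big(\nu_{i,a}+\nu_{i,a-\mathbf e_j}\big), \tag{5}
$$
$$
\sum_{i,a}\gamma_{i,a}\nu_{i,a}=\zeta. \tag{6}
$$
Here $\mathbf e_j$ is the $j$th unit vector, and terms with a negative index are omitted.

The intervals $\beta_j(0,1]$ partition $(0,1]$, so (4) says that $\nu_i(\beta_jA)=\nu_i(A)/b$ for Borel sets $A\subseteq(0,1]$. By iteration, all $b$-adic intervals of a given length have equal mass. Thus (4) holds exactly when $\nu_i=\xi_i\,\mathrm{Leb}$. The capacity gives $\xi_i\in[0,1]$.

Almost every $y\in(0,1]$ has a unique base-$b$ expansion, and this expansion contains a zero. For $j=1,\dots,k$, let $n_j(y)$ count the occurrences of digit $j$ before the first zero. Every vector in $\mathbb N^k$ equals $\mathbf n(y)$ on a set of positive measure. Define
$$
g_a(y)=2^{-|\mathbf n(y)|}\binom{\mathbf n(y)}{a}\in[0,1].
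$$
We have $\mathbf n(\beta_0y)=0$ and $\mathbf n(\beta_jy)=\mathbf n(y)+\mathbf e_j$ for $j\ge1$. By Pascal's rule,
$$
g_a(\beta_0y)=\mathbb 1\{a=0\},\qquad 2g_a(\beta_jy)=g_a(y)+g_{a-\mathbf e_j}(y).
$$
So the measures with densities $\xi_ig_a$ solve (5).

They are the only solutions. By induction on $|a|$, the difference $\sigma$ of two solutions for $\nu_{i,a}$ satisfies $2b\|\sigma\|\le k\|\sigma\|$ in variation norm, which forces $\sigma=0$.

The left side of (6) therefore has density $2^{-|\mathbf n(y)|}\sum_i\xi_iP_i(\mathbf n(y))$. This is bounded by the capacity of $\zeta$. It is nonnegative almost everywhere exactly when (3) holds.

**Step 3: Gates.** In (6), move the negative terms to the right and add $\nu_0$ to both sides. Each of (4)–(6) now equates two nonempty sums of variables and their images, with repeated terms. Build each side from gates, using new variables, and equate the sides by a transport gate with the identity map.

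Give each new sum the sum of the capacities of its terms. Give each new image $b$ times the capacity of its argument. The new variables are determined by the old ones, and their densities are bounded by their capacities. This proves (a) and (b). ∎

### B.2. Proof for Lemma B.2

Throughout, *mass* means probability multiplied by $T$. For $z\in\mathbb R^2$, denote by $\mathrm{SW}(z)$, $\mathrm{NE}(z)$, $\mathrm{NW}(z)$ and $\mathrm{SE}(z)$ the masses of
$$
\{U\le z\},\quad\{U>z\},\quad\{U_0\le z_0,\,U_1>z_1\},\quad\{U_0>z_0,\,U_1\le z_1\}.
$$

**Step 1: Columns and links.** The shock distribution will consist of separate *blocks*, and measures will be stored in their horizontal marginals. A *storage column* contains a low block, a high block, or both. Give each variable $\mu$ a column $v(\mu)$ containing only a low block, of mass $m(\mu)$.

A *link* $(\kappa;v,v',\varphi)$ consists of a kind $\kappa\in\{\text{low},\text{high},\text{total}\}$, two storage columns, and a map $\varphi:[0,2]\to[0,2]$. The kind says which blocks of a column the link refers to, and "total" refers to all of them. The *weight* of the link is the mass of these blocks in its first column $v$.

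For each sum gate $\mu=\mu'+\mu''$, add a column $v_1$ with only a high block, of mass $m''$. Add a column $v_2$ with a low block of mass $m'$ and a high block of mass $m''$. Then add four links, all with the identity map:
$$
(\text{total};v(\mu''),v_1),\quad(\text{high};v_1,v_2),\quad(\text{low};v(\mu'),v_2),\quad(\text{total};v_2,v(\mu)).
$$
Their weights are $m''$, $m''$, $m'$ and $m'+m''$.

For each transport gate $\mu=\beta_*\mu'$, add two links of weight $m'$:
$$
(\text{total};v(\mu'),v(\mu'),\chi),\qquad(\text{total};v(\mu'),v(\mu),\bar\beta).
$$
Here $\chi(s)=\min\{s,(1+s)/2\}$. The map $\bar\beta$ equals $\beta$ on $[0,1]$ and is affine on $[1,2]$ with $\bar\beta(2)=2$.

**Step 2: Layout.** Cell $(i,j)$ is the square $(4i-1,4i+3]\times(4j-1,4j+3]$, for $0\le i,j\le I$. A point $z$ in it has *local coordinates* $z-(4i,4j)\in(-1,3]^2$.

From left to right, the columns are column $0$, a left margin, the storage columns, a right margin, and column $I$. From bottom to top, the rows are as follows.

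| Rows | Contents |
|---|---|
| Row $0$ | A block of mass $B$ in column $0$ |
| Row $1$ | Nothing |
| Row $2$ | All low blocks |
| One row for each low link | A block in the left margin |
| One row for each high link | A block in the right margin |
| One row | All high blocks |
| One row for each total link | A block in the left margin |
| Row $I$ | A block of mass $B$ in column $I$ |

The block of a link of weight $m$ has mass $2m$. Insert empty rows or columns before the last one to make the grid square. Cells without a block have mass zero. By the definition of size, the masses add up to $T$.

Suppose $H$ gives every cell its prescribed mass. Let $\Phi_v^\kappa(y)$ be the mass of the blocks of kind $\kappa$ in column $v$ that has local horizontal coordinate at most $y$. For a given link, let $\Psi(s)$ be the mass of its block that has local vertical coordinate at most $s$.

The row of the link meets each storage column $v$ in an empty cell. At the point of that cell with local coordinates $(y,s)$,
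$$
\begin{aligned}
\mathrm{SW}&=\text{constant}+\Phi^\kappa_v(y)+\Psi(s)&&\text{for a low or total link},\\
\mathrm{NE}&=\text{constant}-\Phi^\kappa_v(y)-\Psi(s)&&\text{for a high link}.
\end{aligned}\tag{7}
$$
The constants depend only on the cell and the prescribed masses.

Define a reference distribution $H^0$ by spreading each block uniformly over a rectangle. In local coordinates, use $(2,3]\times(0,3]$ for low and high blocks, $(0,3]\times(0,2]$ for link blocks, and $(0,3]^2$ for the two blocks of mass $B$. Under $H^0$, we have $\Phi_v^\kappa=0$ and $\Psi(s)=ms$ on $[0,2]$.

**Step 3: Design and data.** Put $L=4I+3$ and $\Delta^*=(L+2,L+2)$. I use the following paths $z(s)$, each labeled lower or upper. The parameter $s$ ranges over $[0,1]$ unless stated otherwise.

- *Corner paths* (lower): $(4i-1+s,\,4j-1+s)$ for $0\le i,j\le I+1$.
- *Link paths* (upper for high links, lower otherwise): for each link, the two paths in its row with local coordinates $(s,s)$ in column $v$ and $(\varphi(s),s)$ in column $v'$, for $s\in[0,2]$.
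- *Input paths* (upper): for $i=0,\dots,q$, the path with local coordinates $(s,s)$ in row $1$ and column $v(\nu_i)$.
- *Calibration paths*: the upper paths $(s-1,s-1)$ and $(L+s,s-1)$, the lower paths $(s,L+s)$ and $(L-1+s,L+s)$, and the same paths with the coordinates exchanged.

All paths lie in $[-1,L+1]^2$. They are polygonal with rational vertices and are strictly increasing in both coordinates. Make each straight piece a market type, rescaling its parameter to $[0,1]$. Set $X=z+\Delta^*$ on lower paths and $X=z$ on upper paths. Let $\tilde x$ be the point with local coordinates $(1,1)$ in row $1$ and column $v(\mu^*)$.

When $\Delta=\Delta^*$ and $U\in[0,L]^2$, the equilibria apart from ties are:

| Position of $U$ relative to $z$ | SW | NW | SE | NE |
|---|---|---|---|---|
| Lower path | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(1,0)$ and $(0,1)$ |
| Upper path | $(1,0)$ and $(0,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |

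Start with the choice probabilities generated by $H^0$ and $\Delta^*$ when $(1,0)$ is selected whenever there are two equilibria. They are rational and affine on each straight piece, because no path enters the interior of a rectangle of $H^0$ and the only rectangle cut by a quadrant boundary is cut in one direction throughout the piece.

On input path $i$, move probability $r_is/T$ from $(0,0)$ to $(1,0)$, where $r_0=1$. This is possible because, under $H^0$, the whole block of $\nu_i$ lies to the northeast of that path. The result is the affine family $F_r$. Finally, let $\tau_1=H^0(U>\tilde x)$.

**Step 4: Every compatible structure gives a solution.** Suppose $(\Delta,H)$ generates $F_r$, and put $\delta=\Delta^*-\Delta$. Along any path, ties have positive probability for at most countably many $s$. For almost every $s$, the data therefore give $\mathrm{NE}(z(s))$ on upper paths and $\mathrm{SW}(z(s)+\delta)$ on lower paths. Both functions are right-continuous in $s$, and the data are continuous. So these equalities hold at every point of each path except possibly the last.

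*The competitive effects.* The upper calibration paths give $U\in[0,L]^2$ almost surely. On the path $(s,L+s)$, duopoly has positive probability for $s>0$. Hence $s+\delta_0\ge0$ for all $s\in(0,1)$, and $\delta_0\ge0$. Likewise $\delta_1\ge0$.

On the path $(L-1+s,L+s)$, duopoly has probability below one for $s<1$. Since $L+s+\delta_1\ge L$, this requires $L-1+s+\delta_0<L$. Thus $\delta_0\le0$, and likewise $\delta_1\le0$. So $\Delta=\Delta^*$.

*The links.* The corner paths at $s=0$ now give the distribution function of $H$ at every cell corner. Hence each cell has its prescribed mass, and (7) applies. On the two paths of a link of weight $m$, comparison with $H^0$ gives
$$
\Phi_v^\kappa(s)+\Psi(s)=ms=\Phi_{v'}^\kappa(\varphi(s))+\Psi(s).
$$
All terms are nonnegative, so
$$
\Phi^\kappa_v(s)=\Phi^\kappa_{v'}(\varphi(s))\ \text{ for }s\in[0,2),\qquad\text{and both sides vanish at }s=0. \tag{8}
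$$

*The gates.* Assign to each variable $\mu$ the local horizontal marginal of its block, restricted to $(0,1]$. This respects the capacities. Write $\Phi_\mu=\Phi_{v(\mu)}^{\mathrm{total}}$.

For a sum gate, the four instances of (8) give $\Phi_\mu=\Phi_{\mu'}+\Phi_{\mu''}$ on $[0,2)$. So the gate holds.

For a transport gate, the first link gives $\Phi_{\mu'}(1+s)=\Phi_{\mu'}(1+s/2)$ for $s\in[0,1)$. By iteration and right-continuity, $\Phi_{\mu'}$ is constant on $[1,2)$. The second link then shows that $\Phi_\mu(\beta(0))=0$, that $\Phi_\mu\circ\beta=\Phi_{\mu'}$ on $[0,1]$, and that $\Phi_\mu$ is constant on $[\beta(1),2)$. Hence $\mu=\beta_*\mu'$.

We have obtained a solution. Input path $i$ gives $\Phi_{\nu_i}(s)=r_is$ on $[0,1)$, so $\xi_i=r_i$ by (a).

*The counterfactual.* By (a), $\mu^*$ has no atom at $1$. Since row $1$ is empty, neither line $U_j=\tilde x_j$ carries mass. Also $\Phi_{\mu^*}(0)=0$ by (8). Therefore
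$$
\tau=H(U>\tilde x)=\tau_1-\mu^*(0,1]/T. \tag{9}
$$

**Step 5: Every solution gives a compatible structure.** Take a solution with $(\xi_0,\dots,\xi_q)=(1,r)$, and set $\Delta=\Delta^*$. Store each variable in its own block. For a sum gate, store $\mu''$ in the high blocks of $v_1$ and $v_2$, and $\mu'$ in the low block of $v_2$.

To *store* a measure means to use it as the block's horizontal marginal on $(0,1]$ and to spread the block's remaining mass uniformly on $(2,3]$. The vertical coordinate stays independent and uniform on $(0,3]$. The gates imply (8) on all of $[0,2]$.

For a link of weight $m$, property (a) makes $\Phi_v^\kappa$ Lipschitz on $[0,2]$ with constant $m$. Thus $\Psi(s)=ms-\Phi_v^\kappa(s)$ is nondecreasing there and starts at zero. Use it as the vertical distribution function of the link's block on $[0,2]$, and spread the remaining mass uniformly on $(2,3]$. The horizontal coordinate stays independent and uniform on $(0,3]$. Leave the two blocks of mass $B$ unchanged.

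The resulting distribution $H$ has a bounded density. It remains to find selection rules that reproduce $F_r$.

On corner and calibration paths, all four quadrant masses equal those of $H^0$. On input path $i$, mass $r_is$ has moved from NE to NW. In these cases, selecting $(1,0)$ reproduces the data.

On a link path, (7) shows that the probabilities of $(0,0)$ and $(1,1)$ match the data. The data give the outcome $(0,1)$ the mass $\mathrm{SE}^0$, which is the value of $\mathrm{SE}$ under $H^0$. At a point of the path in column $\bar v\in\{v,v'\}$ with local coordinates $(y,s)$,
$$
\mathrm{SE}^0-\mathrm{SE}=
\begin{cases}
\Phi^{\mathrm{low}}_{\bar v}(y)&\text{for a low link},\\
\Phi^{\mathrm{total}}_{\bar v}(y)&\text{for a total link},\\
\Phi^{\mathrm{low}}_{\bar v}(y)+ms-\Psi(s)=\Phi^{\mathrm{total}}_{\bar v}(y)&\text{for a high link}.
\end{cases}
$$
This difference lies in $[0,B]$. The region with two equilibria contains one of the two corner blocks, so its mass $M$ is at least $B$. Select $(0,1)$ there with probability $(\mathrm{SE}^0-\mathrm{SE})/M$. This matches the probability of $(0,1)$, and hence that of $(1,0)$.

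Thus $H$ generates $F_r$, and its counterfactual value is given by (9). ∎

## C. Proof for Theorem 2

Take $q=2$. For integers $a\ge1$, put $r^a=(1/a,1/a^2)$ and
$$
Q_a(r)=a^2(a+1)^2\big(r_2-2r_1/a+1/a^2\big).
$$
Then $Q_a(r^{a'})=a^2(a+1)^2(1/a'-1/a)^2$. This is zero when $a'=a$ and at least one otherwise.

Run all Turing machines in parallel. Whenever a machine $e$ halts, print the three inequalities
$$
t\le Q_{2e}(r),\qquad 1\le Q_{2e+1}(r),\qquad t\le Q_1(r)+1-\sum_{e'\text{ halted so far}}4^{-e'}.
$$
These define an effective convex set $C$. Apply Theorem 1 and put $F^a=F_{r^a}$. The family has finitely many rational coefficients, so this sequence is computable.

At $r^a$, only inequalities involving $Q_a$ can exclude a value $t\in[0,1]$. The section of $C$ at $r^{2e}$ is therefore $\{0\}$ if machine $e$ halts and $[0,1]$ otherwise. The section at $r^{2e+1}$ is empty if the machine halts and $[0,1]$ otherwise.

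The section at $r^1$ is $[0,\omega]$, where $\omega=1-\sum_{e\text{ halts}}4^{-e}$. Since $\sum_{e'>e}4^{-e'}=4^{-e}/3$, sufficiently accurate approximations of $\omega$ would reveal, one at a time, which machines halt. So $\omega$ is not computable. This proves parts 1–3.

Each algorithm described in the theorem would decide halting by part 2 or part 3. For the approximation claim, note that $0.02<c/2$. ∎

## D. Proof for Theorems 3 and 4

**Proof of Theorem 3.** *Part 1.* Let $(\theta,H)$ generate $F$, and fix a grid point $(d,s)$. Choose $s_h\to s$ at which selection rules $\sigma_h(y\mid u)$ generate $p(\cdot\mid d,s_h)$. Along a subsequence, $\sigma_h$ converges weakly in $L^2(H)$ to some $\sigma$. The limit is a probability vector for $H$-almost every $u$, and it generates $p(\cdot\mid d,s)$ by continuity of $p$.

If $y\notin\Gamma(d,s,u;\theta)$, closedness gives $\sigma_h(y\mid u)=0$ for all large $h$. By dominated convergence, $\sigma(y\mid u)=0$ for almost every such $u$. So $\sigma$ is a selection rule at the grid point. The distribution of $(U,\tilde Y)$ is unaffected.

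*Part 2.* Let $(\theta,H)$ and selection rules at the grid points support $\tau\in\Xi_N(F)$. Write $\bar s$ for the center of the cube containing $s$. At $(d,s,u)$, use the rule for $(d,\bar s,u)$ if the two sets $\Gamma$ coincide. Otherwise choose the first element of $\Gamma(d,s,u;\theta)$ in a fixed order. This defines $G\in\mathcal F$ with $\tau\in\Xi(G)$.

Fix $(d,u)$ and one of the $J$ polynomials, viewed as an affine function $g(s)$. Let $\rho$ be its largest slope in absolute value. If $\rho=0$, its sign never changes. Otherwise, different signs at $s$ and $\bar s$ imply $|g(s)|\le\ell\rho/(2N)$. Integrating first along the coordinate with the largest slope shows that this event has probability at most $\ell/N$. Hence
$$
\mathrm{TV}(F,G)\le J\ell/N+\Lambda/(2N).
$$
The claim about tests follows from the standard inequality $\mathrm{TV}(F^{\otimes n},G^{\otimes n})\le n\,\mathrm{TV}(F,G)$.

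*Part 3.* Let $\mathbf y$ list one outcome for each grid point and one counterfactual outcome. There are finitely many such lists. I claim that $\tau\in\Xi_N(F)$ exactly when there are $\theta\in\Theta$ and a probability vector $(\pi_{\mathbf y})$ such that:

- its marginals give the choice probabilities at the grid points and the value $\tau$;
- whenever $\pi_{\mathbf y}>0$, some $u$ makes every entry of $\mathbf y$ admissible.

For necessity, draw the selections independently given $U$. For sufficiency, place probability $\pi_{\mathbf y}$ on one such $u$. The condition is a first-order formula over the reals, so Lemma A.2 computes $\Xi_N(F)$.

In Example 1 with known $\Delta$, the indifference lines at the grid points and at $\tilde x$ cut the plane into $O((\bar DN)^2)$ pieces, counting edges and vertices. All the relevant equilibrium sets are constant on each piece. Take as unknowns the probability of each piece and its division among the equilibria at each grid point and at $\tilde x$. All constraints are linear, and the program has the stated size. ∎

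**Proof of Theorem 4.** *Part 1.* All indifference thresholds lie in a bounded interval. Truncating each $U_j$ to a strictly larger interval changes no equilibrium set, so we may take $U$ to lie in a fixed compact square.

The support restrictions are closed. Given the covariate distribution, independence is a family of linear constraints defined by continuous functions. The admissible distributions of $(Z,U,\tilde Y)$ therefore form a convex and weakly compact set. The same is true of
$$
\mathcal K=\{(G,\tau):G\in\mathcal F,\ \tau\in\Xi(G)\}.
$$
By part 2 of Theorem 3 and closedness of $\mathcal K$, every limit point of a sequence $\tau_N\in\Xi_N(F)$ lies in $\Xi(F)$. Together with part 1 of Theorem 3, this proves the first two claims.

Now let $\tau\notin\Xi(F)$. The set $\{G:(G,\tau)\in\mathcal K\}$ is compact and convex and does not contain $F$. If it is empty, always reject. Otherwise, some bounded continuous function of $Z$ has a mean under $F$ strictly above the supremum of its means over this set. Reject when its sample average exceeds the midpoint of these two numbers. By Chebyshev's inequality, the size tends to zero and the power at $F$ tends to one.

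*Part 2.* The constraints of the linear program in Theorem 3 are jointly affine in its unknowns and $(r,\tau)$. So $\{(r,\tau):\tau\in\Xi_N(F_r)\}$ is a rational polytope, and Fourier–Motzkin elimination computes its inequalities. Print them for $N=1,2,\dots$ and apply part 1.

*Part 3.* Finiteness follows from part 1. Suppose a computable bound $f$ existed. Given $e$, read a Lipschitz constant $\Lambda$ from $F^{2e}$, choose $N$ with $f(e)(4+\Lambda)/N<0.45$, and decide whether $\tau_0+c\in\Xi_N(F^{2e})$.

If machine $e$ does not halt, the answer is yes, by Theorem 2 and part 1 of Theorem 3. If it halts, the answer is no. Otherwise, part 2 of Theorem 3 would put the power of every level-$0.05$ test below $1/2$ at sample size $n_e$. The procedure would therefore decide halting, which is impossible. ∎
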